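# Discount Allocation for Benefit Maximization: Approximability Dichotomies for Closed Classes of Benefit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discount allocation for benefit maximization, a seller offers discounts within a budget, a cascade follows, and every pair $u,v$ of activated users yields a benefit $b_{uv}$. In this paper, we study which benefit functions admit an approximation guarantee on every network. We use the triggering model and assume that the optimum is at least an inverse polynomial fraction of the largest $b_{uv}$. The answer depends on one parameter $\nu(b)$, the size of a largest weighted matching in which each user values its partner more than all other matched users together. We give randomized algorithms with ratio $\Omega(1/\nu)$ in polynomial time and, for bounded $\nu$, ratio $(1-1/e)^2-\varepsilon$ in quasi-polynomial time. The first ratio is tight up to a constant under the randomized Almost-ETH, and improving the second is NP-hard. For a class of benefit functions closed under restriction, zero padding, rescaling and limits, either $\nu$ is bounded or every constant ratio is NP-hard. For hereditary classes of unweighted benefit graphs we prove a quasi-polynomial dichotomy with exactly two obstructions, induced matchings and thin spiders.

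**Keywords:** Social Networks; Discount; Benefit Maximization; Non-submodular; Approximation Threshold; Dichotomy.

## 1 Introduction

The theory of viral marketing starts from the result of Kempe et al. [2] that the expected number of activated users is submodular in the seed set. This gives a ratio of $1-1/e-\varepsilon$ on every network. Many products, such as games and messaging services, earn their revenue from what users do together, and then submodularity is lost.

Gao, Gu and Wang [1] model this situation by the discount allocation for benefit maximization problem (DABMP). A seller distributes discounts and collects $b_{uv}$ for every pair of users who end up active. They prove NP-hardness, write the objective as a difference of submodular functions, and give three local improvement procedures without an approximation ratio.

In their model, $b$ is a separate input that is not tied to the edges of the network. A seller may know the form of $b$ and still have to work with any network. This raises a classification question: *for which benefit functions can a constant fraction of the optimum be guaranteed on every network?*

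An evident obstacle is a large matching, where each user benefits only from one partner. We show that, once users may be reweighted, this is the only obstacle. We measure it by the dominant matching number $\nu(b)$ of Definition 2. This number is at most 2 for every metric, and it never exceeds the rank of $b$.

Our algorithms are randomized and work in every triggering model. Our hardness results hold already in the independent cascade (IC) model. Throughout, we assume that the optimum is at least an inverse polynomial fraction of $\max b_{uv}$, so that it can be estimated by simulation. The results are as follows.

- We obtain ratio $1/(600\,\nu(b))$ in polynomial time (Theorem 3). Under the randomized Almost-ETH, ratio $2/t$ is impossible in polynomial time for $\nu\le t$, for every fixed $t\ge3$ (Theorem 2).
- For bounded $\nu$ we obtain ratio $(1-1/e)^2-\varepsilon$ in quasi-polynomial time (Theorem 4). The constant does not depend on $\nu$, and improving it is NP-hard even when only one pair has positive benefit.
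- We classify all classes of benefit functions that are closed under restriction, zero padding, rescaling and limits. If the class omits some matching, both algorithms apply with bounded $\nu$. Otherwise every constant ratio is NP-hard (Theorem 5).
- We classify all hereditary classes of unweighted benefit graphs, with no closure under rescaling or limits. If the class omits some matching and some thin spider, ratio $(1-1/e)^2-\varepsilon$ is achievable in quasi-polynomial time. Otherwise every constant ratio is NP-hard (Theorem 6).

## 2 Related Work

Wang et al. [3] introduce activity maximization, where the benefit lies on the edges of the network. They show that it contains densest $k$-subgraph, and obtain a data-dependent ratio by the sandwich method of [4]. Our function $g$ below is their submodular lower bound. Discounts for the ordinary influence objective are studied in [5, 6]. The procedures of [1] follow Iyer and Bilmes [7]. We know of no earlier classification of benefit functions by approximability.

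The closest positive results concern quadratic objectives without diffusion. Ghadiri, Santiago and Shepherd [8] obtain ratio $\Omega(1/\theta)$ for $\theta$-semi-metrics under a cardinality constraint, and a matching lower bound under the planted clique conjecture. Theorem 3 extends their ratio to a larger class of matrices and to cascades with discounts. Cevallos et al. [9] give an approximation scheme for distances of negative type.

Several of our tools are borrowed. Lemma 3 is a sample-and-delete argument in the spirit of the Motzkin–Straus theorem [10]. Normalizing by degrees before sampling appears in [11, 12], and enumerating samples of logarithmic size appears in [13]. We use the backward search of [14], the coverage relaxation of [15], Poisson rounding as in [16], and partial enumeration as in [17]. For the IC model, inequality (3) also follows from the inequalities of Harris [18] and van den Berg and Kesten [19]. The tuples in Theorem 2(b) are a simple form of fortification [20].

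## 3 Problem Formulation

In this section, we define the problem and the parameter $\nu$, and prove the hardness results.

### 3.1 Discount Allocation for Benefit Maximization

Let $V$ be a set of $n$ users. In a *triggering model* [2], each user independently draws the set of its live incoming arcs from a distribution that we can sample efficiently. The IC and linear threshold models are special cases.

Let $D$ be a set of positive discount rates and $W=V\times D$ the set of *offers*. The offer $w=(v,d)$ costs $d(w)=d$. User $v$ has a nondecreasing adoption function $p_v$. It draws an independent uniform number in $[0,1]$ and accepts $(v,d)$ if this number is at most $p_v(d)$.

We regard offers as extra source nodes, with a live arc from each accepted offer to its user. Thus the live arcs entering a user depend only on that user's private randomness. For a *strategy* $C\subseteq W$, let $I(C)$ be the set of users reachable from $C$ along live arcs.

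A *benefit function* is a nonnegative symmetric matrix $b$ on $V$ with zero diagonal. We identify a graph with its adjacency matrix, and write $q(x)=x^{\mathsf T}bx$ and $\alpha=1-1/e$.

**Definition 1** (DABMP [1]). *Given a budget $H$, maximize*
$$f(C)=\sum_{\{u,v\}}b_{uv}\Pr[u,v\in I(C)]\qquad\text{subject to}\qquad d(C):=\sum_{w\in C}d(w)\le H .$$

In [1] only the largest discount of each user is charged. This is equivalent, because smaller offers to the same user are redundant. We discard offers that cost more than $H$, and denote the optimum by $\mathrm{OPT}$.

**Standing assumption.** We have $b\ne0$, and the input includes a number $\Lambda\ge1$ with
$$\mathrm{OPT}\ge \max_{u,v} b_{uv}/\Lambda .\tag{1}$$
Running times are measured in $N$, the input length plus $\Lambda$. For example, if every user accepts some discount of at most $H/2$ with probability at least $p_0$, then $\Lambda=p_0^{-2}$ works. Ratios of randomized algorithms are in expectation. In Sections 4 and 5 we normalize $\max b_{uv}=1$.

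### 3.2 Dominant Matchings

**Definition 2.** *A dominant matching of size $t$ consists of $t$ disjoint pairs of users and positive weights $\lambda$ on these $2t$ users, such that each of them, $y$, with partner $y'$, satisfies*
$$\lambda_{y'}b_{yy'}>\sum_{z\ne y,y'}\lambda_zb_{yz},$$
*where $z$ ranges over the matched users. Let $\nu(b)$ be the largest size of a dominant matching. Let $\nu_\Gamma(b)\le\nu(b)$ be the largest size when all weights lie within a factor $\Gamma$ of each other.*

A *rescaling* of $b$ is a matrix $(\lambda_u\lambda_vb_{uv})$ with $\lambda>0$. Rescaling and adding users with zero benefit do not change $\nu$.

**Lemma 1.** *Suppose that $b$ has a dominant matching of size $t\ge2$. Then in some rescaling each of its pairs has benefit 1, and the total benefit between two distinct pairs is on average less than $2/(t-1)$.*

*Proof.* Rescale by $\lambda$. Let $\beta_i$ be the benefit of pair $i$, and $\chi_{ij}$ the total benefit between pairs $i$ and $j$. Dominance gives $\sum_{j\ne i}\chi_{ij}<2\beta_i$. Now divide both weights of pair $i$ by $\sqrt{\beta_i}$. Summing over ordered pairs,
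$$\sum_{i\ne j}\frac{\chi_{ij}}{\sqrt{\beta_i\beta_j}}\le\sum_{i\ne j}\frac{\chi_{ij}}2\Big(\frac1{\beta_i}+\frac1{\beta_j}\Big)<2t .\qquad\square$$

We write $tK_2$ for the matching with $t$ edges. The *thin spider* with $t$ legs is a clique on $t$ vertices with one pendant vertex attached to each of them.

**Theorem 1.**

*(a) $\nu(b)$ is at most the number of positive eigenvalues of $b$.*

*(b) If $\theta>0$ and $b_{uv}\le\theta(b_{uz}+b_{zv})$ for all distinct $u,v,z$, then $\nu(b)<2\theta+1$.*

*(c) If $b$ is a graph with no induced $tK_2$ and no induced thin spider with $t$ legs, then $\nu_\Gamma(b)\le3\cdot4^t(1+\log_2\Gamma)^2$.*

*Proof.* (a) Write the principal submatrix on a dominant matching as $B_0+B_1$, where $B_0$ holds the entries between partners. For $z\in[0,1]$, scale the columns of $B_0+zB_1$ by $\lambda$ and swap the columns of partners. The result is strictly diagonally dominant, so it is nonsingular. Hence $B_0+B_1$ has the inertia of $B_0$, which has one positive eigenvalue per pair. Eigenvalue interlacing finishes the proof.

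(b) Take disjoint pairs $\{u,v\}$ and $\{u',v'\}$ with $b_{uv}\ge b_{u'v'}$. Consider the submatrix with rows $u,v$ and columns $u',v'$. Each column has an entry at least $b_{uv}/(2\theta)$, and each row has an entry at least $b_{u'v'}/(2\theta)$.

If the two large column entries lie in different rows, select them. Otherwise select the large entry of the other row, together with the large column entry opposite to it. In both cases two opposite entries have product at least $b_{uv}b_{u'v'}/(2\theta)^2$. This inequality is invariant under rescaling. In the rescaling of Lemma 1, the two entries therefore sum to at least $1/\theta$. So a dominant matching of size $t\ge2$ satisfies $1/\theta<2/(t-1)$.

(c) Take a dominant matching with weights in $[1,\Gamma]$, and name its pairs $(u_i,v_i)$ so that $\lambda_{u_i}\ge\lambda_{v_i}$. Group the pairs by $(\lfloor\log_2\lambda_{u_i}\rfloor,\lfloor\log_2\lambda_{v_i}\rfloor)$. There are at most $(1+\log_2\Gamma)^2$ groups.

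Every user in the group of pair $i$ has weight above $\lambda_{v_i}/2$. By dominance, $u_i$ has at most one neighbor in the group besides $v_i$. A digraph of out-degree at most one is 3-colorable. So we can keep a third of the group such that each $u_i$ is adjacent only to $v_i$ among the kept users. If $4^t$ pairs are kept, Ramsey's theorem gives $t$ of the $v_i$ that are independent or form a clique. These pairs induce $tK_2$ or a thin spider. $\square$

The bound in (a) can be far from tight. Put benefit 2 inside $n/3$ disjoint triples and benefit 1 elsewhere. This matrix has $n/3$ positive eigenvalues, but it is a metric, so $\nu\le2$.

### 3.3 Hardness Results

We use three known results.

- **Maximum coverage** [21]. For every $\varepsilon>0$, it is NP-hard to distinguish whether $k$ of the given sets cover all elements, or any $k$ sets cover at most an $\alpha+\varepsilon$ fraction.
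- **Label cover** [21, 22]. An instance is a biregular bipartite graph $(L_1,L_2,E)$ with a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. An edge is satisfied if $\pi_e$ sends the label of its left end to the label of its right end. For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish whether all edges, or at most a $\delta$ fraction, can be satisfied.
- **Densest $k$-subgraph** [23]. Almost-ETH states that, for every $\gamma>0$, 3SAT on $m$ variables has no $O(2^{m^{1-\gamma}})$ time algorithm. Under it, for every $\delta>0$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs whose $k$-subgraphs all have density at most $\delta$. The reduction is deterministic, so the randomized hypothesis excludes randomized algorithms.

**Theorem 2.** *The following hold in the IC model, with $\Lambda$ polynomial in the input length.*

*(a) For every $\varepsilon>0$, ratio $\alpha^2+\varepsilon$ is NP-hard when only one pair has positive benefit.*

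*(b) Every constant ratio is NP-hard when $b$ is a matching plus isolated users. The same holds when $b$ is a thin spider plus isolated users.*

*(c) Under the randomized Almost-ETH, for every fixed integer $t\ge3$, no polynomial-time algorithm has ratio $2/t$ on instances with $\nu(b)\le t$.*

*Proof.* (a) Take a coverage instance with $m$ elements. Create a user for each set and each element, and two users $u,v$ with $b_{uv}=1$. Let $D=\{1\}$ and $H=k$. Set users always accept and the others never do.

Each set activates its elements with probability 1. Each element has an arc to $u$ and an arc to $v$, both of probability $p=\varepsilon/m$. Covering $j$ elements gives benefit $(1-(1-p)^j)^2$, which lies between $(1-\varepsilon)^2(pj)^2$ and $(pj)^2$. The gap of maximum coverage is thus squared, up to a factor $(1-\varepsilon)^2$, and $\Lambda=p^{-2}$ works.

(b) Fix an integer $T$ and a label cover instance with $\delta=T^{-3}$. A *test* is a triple $\tau=(\mathbf a,i,e)$ with $\mathbf a\in L_1^T$, $i\le T$ and $e=(a_i,r)\in E$. Let $J\ge T$ be the number of tests. In a uniform test, both $\mathbf a$ and $r$ are uniform.

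Create a *selector* $(\mathbf a,\boldsymbol\ell)$ of price $|L_1|^{-T}$ for each $\mathbf a$ and each $\boldsymbol\ell\in\Sigma_1^T$. Create a selector $(r,\ell)$ of price $1/|L_2|$ for each $r\in L_2$ and $\ell\in\Sigma_2$. The two prices are the discount rates, a selector accepts exactly the discounts of at least its price, and $H=2$.

For each test $\tau$ and each $\ell\in\Sigma_2$, create users $y_{\tau\ell}$ and $z_{\tau\ell}$ who never accept, with benefit 1 between them. Add an arc of probability 1 from $(\mathbf a,\boldsymbol\ell)$ to $y_{\tau,\pi_e(\ell_i)}$, and an arc of probability $p$ from $(r,\ell)$ to $z_{\tau\ell}$. Two suitable selectors give benefit at least $p$, so $\Lambda=1/p$ works. A labeling that satisfies all edges gives benefit at least $pJ$.

Now suppose that at most a $\delta$ fraction of the edges can be satisfied, and fix a feasible strategy. Let $h_1(\mathbf a)$ and $h_2(r)$ count the seeded selectors at $\mathbf a$ and at $r$. The budget gives $\mathbb Eh_1+\mathbb Eh_2\le2$. For a test $\tau$, let $X$ count the labels $\ell$ such that $y_{\tau\ell}$ is active and $(r,\ell)$ is seeded. The benefit is $pJ\,\mathbb EX$, and $X\le\min(h_1,h_2)$.

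A labeling of $L_1^T$ and $L_2$ satisfies at most a $\delta$ fraction of the tests, as one sees by fixing $i$ and the other coordinates of $\mathbf a$. Choose a random seeded label at each vertex that has one. A test with $h_1,h_2\le T$ is then satisfied with probability at least $X/T^2$. So these tests contribute at most $T^2\delta=1/T$ to $\mathbb EX$.

On the other tests,
$$X\le\sqrt{h_1\mathbf 1_{h_1>T}}\,\sqrt{h_2}+\sqrt{h_1}\,\sqrt{h_2\mathbf 1_{h_2>T}} .$$
For any function $\psi$, the mean of $\psi(r)$ given $\mathbf a$ is an average of $T$ independent terms, each of variance at most $\mathbb E\psi^2$. By Cauchy–Schwarz,
$$\mathbb E[\phi(\mathbf a)\psi(r)]\le\mathbb E\phi\,\mathbb E\psi+\sqrt{\mathbb E\phi^2\,\mathbb E\psi^2/T}.$$
We have $\mathbb E\sqrt{h_j\mathbf 1_{h_j>T}}\le2/\sqrt T$, $\mathbb E\sqrt{h_j}\le\sqrt2$ and $\mathbb Eh_1\,\mathbb Eh_2\le1$. Hence each of the two products has mean at most $4/\sqrt T$, and $\mathbb EX\le9/\sqrt T$.

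With $p=1$ and $T$ large, this proves the claim for matchings. For spiders, also put benefit 1 between any two of the users $z_{\tau\ell}$, and take $p=Z^{-2}$, where $Z$ is their number. The new pairs contribute at most $Z^2p^2=p\le pJ/T$, so the gap remains.

(c) Given a graph, put benefit $t$ on its edges and 1 on its non-edges. Theorem 1(b) with $\theta=t/2$ gives $\nu\le t$. Use a network without arcs, let everyone accept the discount 1, and set $H=k$. A $k$-clique gives benefit $t\binom k2$. If all $k$-subgraphs have density at most $1/t$, every strategy gives less than $2\binom k2$. $\square$

## 4 Decomposition

We first show that $f$ is, within a factor 2, a quadratic form in the activation probabilities plus a submodular function. We then study this form when $\nu$ is small.

Let $\sigma_u(C)=\Pr[u\in I(C)]$, and let $\sigma(C)$ be the vector of these numbers. Let $\sigma_{uv}(C)$ be the probability that a single offer of $C$ reaches both $u$ and $v$. Define
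$$g(C)=\sum_{\{u,v\}}b_{uv}\,\sigma_{uv}(C).$$
Each $\sigma_u$ and $\sigma_{uv}$ is an average of coverage functions, so it is monotone and submodular.

Let $R_u$ be the set of nodes with a live path to $u$, including $u$. A backward search finds $R_u$ by revealing the private randomness of exactly the users in $R_u$. Let $\mathcal F_u$ be the information revealed. Given $\mathcal F_u$, the randomness of the other users is still independent and has its original law.

**Lemma 2.** *For every strategy $C$ and all users $u\ne v$,*
$$\Pr[\,v\in I(C)\text{ and no offer of }C\text{ reaches both }u,v\mid\mathcal F_u]\le\sigma_v(C),\tag2$$
$$\sigma_u(C)\sigma_v(C)\le\Pr[u,v\in I(C)]\le\sigma_u(C)\sigma_v(C)+\sigma_{uv}(C).\tag3$$
*Consequently,*
$$\max\{\tfrac12q(\sigma(C)),\,g(C)\}\le f(C)\le\tfrac12q(\sigma(C))+g(C).\tag4$$

*Proof.* On the event in (2), a live path from $C$ to $v$ avoids $R_u$, since otherwise its first node would reach both users. Such a path uses only unrevealed randomness, so it exists with conditional probability at most $\sigma_v$.

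The event $u\in I(C)$ is determined by $\mathcal F_u$. Integrating (2) over this event gives the upper bound in (3). Integrating over its complement gives $\Pr[u\notin I(C),\,v\in I(C)]\le(1-\sigma_u)\sigma_v$, which is the lower bound. Summing over pairs, and using $\sigma_{uv}\le\Pr[u,v\in I(C)]$, gives (4). $\square$

The next lemma is the only place where the algorithms use the definition of $\nu$. It says that averaging valuable pairs loses at most a factor $O(\nu)$.

**Lemma 3.** *Let $\xi\ge0$ be a random vector with finitely many outcomes. Suppose that every outcome has exactly two nonzero coordinates $u,v$, and that they satisfy $\xi_u\xi_vb_{uv}\ge1$. Then*
$$q(\mathbb E\xi)\ge\frac1{4\nu(b)} .$$
*If the nonzero coordinates of all outcomes lie within a factor $\Gamma$ of each other, then $\nu$ can be replaced by $\nu_\Gamma$.*

*Proof.* Write $\nu$ for the relevant parameter. Take independent copies $\xi^1,\dots,\xi^{2\nu}$, and put $Z_i=\sum_{j\ne i}(\xi^i)^{\mathsf T}b\,\xi^j$. Call $i$ *good* if $Z_i<1$.

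Good copies have disjoint supports. Indeed, suppose that $\xi^i$ and $\xi^j$ share a user $y$, with $\xi^i_y\le\xi^j_y$. If $y'$ is the other user of $\xi^i$, then $Z_i\ge\xi^i_{y'}b_{y'y}\xi^j_y\ge1$.

Use the coordinates of the good copies as weights. For partners $y,y'$ in a good copy $i$,
$$\lambda_y\lambda_{y'}b_{yy'}\ge1>Z_i\ge\lambda_y\sum_{z\ne y,y'}\lambda_zb_{yz}.$$
So the good copies form a dominant matching, and there are at most $\nu$ of them. By symmetry, $\Pr[Z_1\ge1]\ge1/2$. Therefore $1/2\le\mathbb EZ_1=(2\nu-1)\,q(\mathbb E\xi)$. $\square$

As a consequence, the vector $b\sigma$ can be guessed from a short list, for every $\sigma$. From now on, $1/\varepsilon\ge20$ is an integer, and
$$\eta=\varepsilon/\Lambda\le\varepsilon\,\mathrm{OPT},\qquad\Gamma=n^2/(\varepsilon\eta).$$

**Lemma 4.** *Given $t\ge\nu_\Gamma(b)$, one can compute in time $(N/\varepsilon)^{O(t^2\varepsilon^{-6}\log n)}$ a list $\mathcal L\subseteq[0,n]^V$ with the following property. For every $\sigma\in[0,1]^V$, some $s\in\mathcal L$ satisfies*
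$$s\le b\sigma\qquad\text{and}\qquad\sigma^{\mathsf T}s\ge(1-6\varepsilon)\,q(\sigma)-\eta .$$

*Proof.* Put $0$ in the list. This handles $q(\sigma)\le\eta$, so let $q=q(\sigma)>\eta$ and $S=b\sigma$. Consider the distribution $\pi(u,v)=\sigma_ub_{uv}\sigma_v/q$ on ordered pairs. Both of its marginals equal $\pi_u=\sigma_uS_u/q$. Call $u$ *weak* if $S_u<\varepsilon\eta/n$. The weak users have marginal mass at most $\varepsilon$.

Let $K=16t/\varepsilon^2$. Call a pair of non-weak users *heavy* if $q\,b_{uv}\ge KS_uS_v$, and let $p$ be the mass of the heavy pairs. We claim that $p\le\varepsilon$. If $p>0$, draw $(u,v)$ from $\pi$ conditioned on being heavy, and set
$$\xi=\sqrt{q/K}\,\Big(\frac{e_u}{S_u}+\frac{e_v}{S_v}\Big),$$
where $e_u$ is the unit vector of $u$. Then $\xi_u\xi_vb_{uv}\ge1$, and all nonzero coordinates lie within a factor $\Gamma$. Moreover $\mathbb E\xi\le2\sigma/(p\sqrt{qK})$. Lemma 3 gives $1/(4t)\le4/(p^2K)$, which is the claim.

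For non-weak $v$, let $\mu_v$ be $q/S_v$ rounded down to a power of $1+\varepsilon$. For weak $v$, let $\mu_v=0$. Draw $v$ from the marginal of $\pi$, and set $X_u=\mu_vb_{uv}$ for each user $u$. Then $\mathbb EX_u\le\sum_v\sigma_vb_{uv}=S_u$.

If $u,v$ are not weak and $(u,v)$ is not heavy, then $\mu_vb_{uv}\le KS_u$ and $\pi_v\mu_v\ge(1-\varepsilon)\sigma_v$. Such pairs have mass at least $1-3\varepsilon$, so
$$\sum_u\sigma_u\,\mathbb E\min(X_u,KS_u)\ge(1-4\varepsilon)\,q.\tag5$$

Let $\gamma=\varepsilon/K$, and draw $m=\lceil\gamma^{-2}\ln(2n)\rceil$ independent users $v_1,\dots,v_m$ from the marginal. Let $\widehat{\Pr}$ be their empirical distribution. By the Dvoretzky–Kiefer–Wolfowitz inequality [24], an empirical distribution function is uniformly within $\gamma$ of the true one, except with probability $2e^{-2m\gamma^2}$. A union bound over $u$ shows that some sample satisfies
$$\big|\widehat{\Pr}[X_u>z]-\Pr[X_u>z]\big|\le\gamma\qquad\text{for all }u,z.$$
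For this sample define
$$s_u=\int_0^\infty\max\big(0,\ \widehat{\Pr}[X_u>z]-\gamma\big)\,dz .$$
Then $s_u\le\mathbb EX_u\le S_u$. Integrating only up to $KS_u$ gives $s_u\ge\mathbb E\min(X_u,KS_u)-2\varepsilon S_u$. By (5), $\sigma^{\mathsf T}s\ge(1-6\varepsilon)q$.

The vector $s$ depends only on the sequence $(v_j,\mu_{v_j})_{j\le m}$. Since $q/S_v\in[\eta/n,\,n^3/(\varepsilon\eta)]$ for non-weak $v$, each term has $(N/\varepsilon)^{O(1)}$ possible values. We enumerate all sequences and keep the resulting vectors that lie in $[0,n]^V$. $\square$

## 5 Algorithm

We construct an upper bound that is linear in the activation probabilities, and a concave lower bound. Each leads to one procedure.

### 5.1 Linear Upper Bound

A monotone submodular function can be maximized under a knapsack constraint with ratio $1-1/e$ [17]. Below, *approximately maximize* means to use this algorithm, of which we need only the ratio $1/2$.

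Call a feasible strategy *light* if each of its offers costs at most $H/2$. Define the following.

- For each user $v$, let $C_v$ approximately maximize $(b\,\sigma(C))_v$ over light strategies, and let $M_v=(b\,\sigma(C_v))_v$.
- Let $C_0$ approximately maximize $\sum_vM_v\sigma_v(C)$ over light strategies, and let $U$ be its value.

Split each of these $n+1$ strategies into three *parts*, possibly empty, of cost at most $H/2$. To do so, start from single offers and merge two groups whenever their total cost is at most $H/2$. At most three groups remain, since four would cost more than $H$. The union of any two parts is feasible.

**Lemma 5.** *Every light strategy $C$ has $q(\sigma(C))\le4U$. Some parts $P,P'$, possibly equal, satisfy $\sigma(P)^{\mathsf T}b\,\sigma(P')\ge U/(144\,\nu(b))$.*

*Proof.* First,
$$q(\sigma(C))=\sum_v\sigma_v(C)\,(b\,\sigma(C))_v\le2\sum_v\sigma_v(C)M_v\le4U.$$

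For the second claim, assume $U>0$ and put $y=\sigma(C_0)$. Choose $v$ with probability $y_vM_v/U$, and then $u$ with probability $b_{uv}\sigma_u(C_v)/M_v$. Set
$$\xi=\frac{\sqrt U}{M_v}\,e_v+\frac{M_v}{\sqrt U\,b_{uv}}\,e_u .$$
Then $\xi_u\xi_vb_{uv}=1$, and
$$\mathbb E\xi\le\frac{y+\bar y}{\sqrt U},\qquad\text{where }\ \bar y=\sum_v\frac{y_vM_v}U\,\sigma(C_v).$$
Lemma 3 gives $q(y+\bar y)\ge U/(4\nu)$. By the union bound, $y+\bar y$ is at most 6 times a convex combination of the vectors $\sigma(P)$ of the parts. Expanding $q$ proves the claim. $\square$

### 5.2 Concave Lower Bound

For $x\in[0,1]^W$, let $C_x$ contain each offer $w$ independently with probability $1-e^{-x_w}$. Write $x(R)$ for the sum of $x_w$ over the offers in $R$. Define the random variables
$$a_u=\min(1,x(R_u)),\qquad a_{uv}=\min(1,x(R_u\cap R_v)),$$
$$A_u=\sum_vb_{uv}\,\mathbb E[a_v\mid\mathcal F_u],\qquad Y_u=\sum_vb_{uv}\,\mathbb E[a_{uv}\mid\mathcal F_u].$$
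They are concave in $x$, and $Y_u\le A_u$. Hence for every vector $s\ge0$, the function
$$\Psi_s(x)=\frac12\sum_u\mathbb E\Big[\min(A_u,\,Y_u+a_us_u)+\frac13\min(A_u,\,Y_u+s_u)-\frac13s_u\Big]$$
is concave. The next two lemmas show that it is nearly exact when $s$ is a good guess, and that rounding loses only $\alpha^2$ for any $s$.

**Lemma 6.** *Let $C$ be a strategy, $\sigma=\sigma(C)$ and $0\le s\le b\sigma$. Then*
$$\Psi_s(\mathbf 1_C)\ge f(C)-\tfrac12\big(q(\sigma)-\sigma^{\mathsf T}s\big).$$

*Proof.* Put $S=b\sigma$. For $x=\mathbf 1_C$, the difference $a_v-a_{uv}$ is the indicator of the event in (2). Hence $A_u\le Y_u+S_u$. Also $\mathbb EA_u=S_u$.

If $S_u>0$, it follows that $\min(A_u,Y_u+s_u)\ge(s_u/S_u)A_u$, and the right side has mean $s_u$. If $S_u=0$, then $s_u=0$. So the last two terms of $\Psi_s$ have nonnegative total mean.

Since $a_u\in\{0,1\}$, the first term is at least $a_u(A_u-S_u+s_u)$. Finally, $\frac12\sum_u\mathbb E[a_uA_u]=f(C)$ and $\mathbb Ea_u=\sigma_u$. $\square$

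**Lemma 7.** *For all $x\in[0,1]^W$ and $s\ge0$, we have $\mathbb Ef(C_x)\ge\alpha^2\,\Psi_s(x)$.*

*Proof.* For $a\in[0,1]$, put
$$\rho(a)=1-\tfrac34a,\qquad\kappa(a)=1-\rho(a)+a\rho(a)=a+\tfrac34a(1-a).$$
Note that $0\le\rho(a)\le1$ and $a\rho(a)\le1/3$.

Fix $u$, drop the subscript, and let $\Delta=\min(A-Y,s)\in[0,s]$. The bracket in $\Psi_s$ equals $\frac43Y+\min(\Delta,as)-\frac13(s-\Delta)$. Moreover,
$$\min(\Delta,as)\le(1-\rho)\Delta+\rho as=\kappa\Delta+a\rho\,(s-\Delta)\le\kappa\Delta+\tfrac13(s-\Delta).$$
So the bracket is at most $\frac43Y+\kappa\,(A-Y)$. Write $\kappa_u=\kappa(a_u)$, which is determined by $\mathcal F_u$. Grouping the two orders of each pair gives
$$\Psi_s(x)\le\sum_{\{u,v\}}b_{uv}\,\mathbb E\Big[\frac{\kappa_ua_v+\kappa_va_u}2+\Big(\frac43-\frac{\kappa_u+\kappa_v}2\Big)a_{uv}\Big].\tag6$$

Now fix the live arcs. Let $\ell_u,\ell_v,\ell_{uv}$ be the values of $x$ on $R_u$, $R_v$ and $R_u\cap R_v$. The probability that $C_x$ activates both users is
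$$1-e^{-\ell_u}-e^{-\ell_v}+e^{-\ell_u-\ell_v+\ell_{uv}}.$$
This is nondecreasing in each variable as long as $\ell_{uv}\le\min(\ell_u,\ell_v)$. Lower $\ell_{uv}$ to $a_{uv}$, and then lower $\ell_u,\ell_v$ to $a_u,a_v$. Using $e^z-1\ge z$, the probability is at least
$$(1-e^{-a_u})(1-e^{-a_v})+e^{-a_u-a_v}\,a_{uv}.\tag7$$
We compare (7) with the bracket in (6) term by term.

For the first term, let $h(a)=1-e^{-a}-\frac\alpha2(a+\kappa(a))$. Then $h(0)=h(1)=0$, and $h'$ is convex with
$$h'(0)=1-\tfrac{11}8\alpha>0,\qquad h'(1)=\tfrac1e-\tfrac58\alpha<0.$$
So $h$ first increases and then decreases, and $h\ge0$ on $[0,1]$. Since $(\kappa_u-a_u)(\kappa_v-a_v)\ge0$,
$$(1-e^{-a_u})(1-e^{-a_v})\ge\frac{\alpha^2}4(a_u+\kappa_u)(a_v+\kappa_v)\ge\alpha^2\,\frac{\kappa_ua_v+\kappa_va_u}2 .$$

For the second term, let $z=1-a\in[0,1]$. Then
$$\tfrac32(1-\kappa(a))=\tfrac38z(1+3z)\le z+\tfrac12z^2\le e^z-1 .$$
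Using this for $u$ and $v$, together with $(e-1)^2<3$,
$$\frac43-\frac{\kappa_u+\kappa_v}2\le\frac{1+(e^{z_u}-1)+(e^{z_v}-1)}3\le\frac{e^{z_u+z_v}}{(e-1)^2}=\frac{e^{-a_u-a_v}}{\alpha^2}.$$
Thus (7) is at least $\alpha^2$ times the bracket in (6). $\square$

### 5.3 Procedures

For an offer $w$, define
$$g_w(C)=\mathbb E\sum_{u\in I(\{w\})}\ \sum_{v\in I(C\cup\{w\})}b_{uv}.$$
This function is monotone and submodular, and $g_w(C)\le2f(C\cup\{w\})$.

**Algorithm 1: Linear Bound Procedure**

1. Replace the distribution of the live arcs by the empirical distribution of polynomially many samples.
2. Compute the parts of Section 5.1. Take every union of two parts as a candidate.
3. Approximately maximize $g$ with budget $H$. Take the result as a candidate.
4. For each offer $w$, approximately maximize $g_w$ with budget $H-d(w)$. Take the result together with $w$ as a candidate.
5. Return the candidate with the largest benefit.

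For a feasible set $Q$ of offers, let $H_Q=H-d(Q)$. Let $\mathcal P_Q$ be the polytope of all $x\in[0,1]^W$ such that $\sum_{w\notin Q}d(w)x_w\le H_Q$, and $x_w=0$ whenever $w\notin Q$ and $d(w)>\varepsilon^3H_Q$.

**Algorithm 2: Concave Bound Procedure** (given $\varepsilon$ and $t\ge\nu_\Gamma(b)$)

1. Compute the list $\mathcal L$ of Lemma 4, and an empirical version $\widehat\Psi$ of $\Psi$.
2. For each $s\in\mathcal L$ and each feasible $Q$ with $|Q|\le\varepsilon^{-4}$, maximize $\widehat\Psi_s$ over $\mathcal P_Q$. Keep the best triple $(s,Q,x)$.
3. Draw $C_x$, delete each of its offers independently with probability $\varepsilon$, and add $Q$.
4. Return this strategy if it is feasible, and return $Q$ otherwise.

### 5.4 Analysis

**Theorem 3.** *In every triggering model, under assumption (1), Algorithm 1 has ratio $1/(600\,\nu(b))$ and runs in time polynomial in $N$. It does not need to know $\nu(b)$.*

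*Proof.* First suppose that all probabilities are exact, and let $\mathrm{ALG}$ be the benefit of the output. Let $w$ be the most expensive offer of an optimal strategy, and let $C^-$ consist of its other offers. Then $C^-$ is light. A pair that is activated by the optimal strategy but not by $C^-$ has an endpoint in $I(\{w\})$. With (4), this gives
$$\mathrm{OPT}\le f(C^-)+g_w(C^-)\le\tfrac12q(\sigma(C^-))+g(C^-)+g_w(C^-).$$
Steps 3 and 4 give $g(C^-)\le2\,\mathrm{ALG}$ and $g_w(C^-)\le4\,\mathrm{ALG}$. For the parts $P,P'$ of Lemma 5, inequality (4) gives
$$\mathrm{ALG}\ge\tfrac12q(\sigma(P\cup P'))\ge\tfrac12\sigma(P)^{\mathsf T}b\,\sigma(P')\ge\frac U{288\nu}.$$
Hence $\frac12q(\sigma(C^-))\le2U\le576\nu\,\mathrm{ALG}$, and $\mathrm{OPT}\le582\nu\,\mathrm{ALG}$.

It remains to account for sampling. Let $\zeta=c/(n^3\Lambda)$ for a small constant $c$. By Hoeffding's inequality and a union bound over all $2^{|W|}$ strategies, polynomially many samples estimate every $\sigma_u(C)$, $\sigma_{uv}(C)$ and $\Pr[u,v\in I(C)]$ within $\zeta$, with probability at least $0.99$.

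The argument above is valid for any distribution of the live arcs, except for its use of (3). For the empirical distribution, (3) holds up to $O(\zeta)$. Since $\nu\le n$, the total error is $O(n^3\zeta)=O(c)\,\mathrm{OPT}$. As $582/0.99<600$, the theorem follows for small $c$. $\square$

**Theorem 4.** *In every triggering model, under assumption (1), Algorithm 2 has ratio $(1-1/e)^2-O(\varepsilon)$ and runs in time $(N/\varepsilon)^{O(t^2\varepsilon^{-6}\log n)}$. Here $t$ is a given upper bound on $\nu_\Gamma(b)$ for $\Gamma=n^2\Lambda/\varepsilon^2$. In particular, any bound $t\ge\nu(b)$ can be used.*

*Proof.* We treat the benchmark, the concave program and the rounding in turn.

*Benchmark.* We claim that some feasible $Q$ with $|Q|\le\varepsilon^{-4}$ and some strategy $C^\circ$ satisfy $\mathbf 1_{C^\circ}\in\mathcal P_Q$ and $f(C^\circ)\ge(1-2\varepsilon)\mathrm{OPT}$. If an optimal strategy has at most $\varepsilon^{-4}$ offers, it serves as both.

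Otherwise split its $\varepsilon^{-4}$ most expensive offers into $1/\varepsilon$ blocks of size $\varepsilon^{-3}$, and delete a random block. For fixed live arcs, at most two offers are needed to activate a given pair. So the expected loss is at most $2\varepsilon\,\mathrm{OPT}$. Fix a block that loses no more than this. Let $C^\circ$ be the remaining strategy, and let $Q$ be the union of the remaining blocks. Since $H_Q$ is at least the cost of the deleted block, each offer of $C^\circ\setminus Q$ costs at most $\varepsilon^3H_Q$. This proves the claim.

Apply Lemma 4 to $\sigma(C^\circ)$, and note that $q(\sigma(C^\circ))\le2f(C^\circ)$ by (4). By Lemma 6, some $s\in\mathcal L$ satisfies
$$\Psi_s(\mathbf 1_{C^\circ})\ge(1-6\varepsilon)f(C^\circ)-\eta/2\ge(1-9\varepsilon)\,\mathrm{OPT}.$$

*Concave program.* To form $\widehat\Psi$, sample backward searches from each user $u$. For each search, estimate $A_u$ and $Y_u$ by repeatedly drawing the unrevealed randomness.

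All quantities are bounded and Lipschitz in $(x,s)\in[0,1]^W\times[0,n]^V$, with constants polynomial in $N$. Apply Hoeffding's inequality and a union bound over a grid, first to the inner estimates and then to the outer ones. With $(N/\varepsilon)^{O(1)}$ samples, $|\widehat\Psi-\Psi|\le\eta$ holds everywhere with probability at least $1-\varepsilon$.

Up to a constant, $\widehat\Psi_s$ is built from affine functions by minima and nonnegative sums. So each maximization in Step 2 is a linear program of polynomial size. When the estimate is accurate, the chosen triple has $\Psi_s(x)\ge(1-11\varepsilon)\mathrm{OPT}$. By Lemma 7,
$$\mathbb Ef(C_x)\ge\alpha^2(1-11\varepsilon)\,\mathrm{OPT}.$$

*Rounding.* Fix the live arcs, a pair $\{u,v\}$ and an order of the offers. Condition on $C_x$ activating both users, and on the first offers $w,w'$ of $C_x$ in $R_u$ and in $R_v$. This forces $w,w'$ into $C_x$ and forces some other offers out. The remaining offers stay independent, with their original probabilities.

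Both $w$ and $w'$ survive Step 3 with probability at least $1-2\varepsilon$. If $H_Q=0$, the result is always feasible. Otherwise, $w$ and $w'$ add at most $2\varepsilon^3H_Q\le\varepsilon H_Q/2$ to the cost of $Q$. The cost of the other surviving offers outside $Q$ has mean at most $(1-\varepsilon)H_Q$ and variance at most $\varepsilon^3H_Q^2$. By Chebyshev's inequality, the budget is exceeded with probability at most $4\varepsilon$.

So the output activates the pair with conditional probability at least $1-6\varepsilon$. Its expected benefit is therefore at least $(1-6\varepsilon)\,\mathbb Ef(C_x)$. The running time follows from Lemma 4. $\square$

We can now state the classification. Call a class of benefit functions *closed* if it is closed under renaming and deleting users, adding users with zero benefit, rescaling, and entrywise limits. For example, $\{b:\nu(b)\le t\}$ is closed, because the inequalities in Definition 2 are strict. In both theorems below, only $b$ is restricted. The network, the discounts and the budget are arbitrary, subject to (1).

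**Theorem 5.** *Let $\mathcal B$ be a closed class that contains a nonzero function. For DABMP with $b\in\mathcal B$, the following hold.*

1. *If $\mathcal B$ omits some matching $kK_2$, then $\nu$ is bounded on $\mathcal B$, and a constant ratio is achievable in randomized polynomial time. For every fixed $\varepsilon>0$, ratio $(1-1/e)^2-\varepsilon$ is achievable in randomized time $N^{O(\log n)}$, and ratio $(1-1/e)^2+\varepsilon$ is NP-hard.*
2. *If $\mathcal B$ contains all matchings, then every constant ratio is NP-hard.*

*Proof.* Suppose that $\nu$ is unbounded on $\mathcal B$, and fix $k$. Take a member with a dominant matching of large size $t$, and rescale it as in Lemma 1. By averaging, some $k$ of its pairs have total benefit at most $k(k-1)/(t-1)$ between distinct pairs. Delete all other users and let $t\to\infty$. The resulting members of $\mathcal B$ converge to $kK_2$, so $kK_2\in\mathcal B$.

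Hence $\nu$ is bounded in the first case, and Theorems 3 and 4 apply. The class contains a single pair padded with zeros, so Theorem 2(a) applies too. The second case is Theorem 2(b). $\square$

**Theorem 6.** *Let $\mathcal G$ be a class of graphs that is closed under isomorphism and induced subgraphs and contains a graph with an edge. Consider DABMP where $b$ is a member of $\mathcal G$ plus isolated users.*

1. *If $\mathcal G$ omits some matching and some thin spider, then for every fixed $\varepsilon>0$, ratio $(1-1/e)^2-\varepsilon$ is achievable in randomized time $N^{O(\log^5N)}$, and ratio $(1-1/e)^2+\varepsilon$ is NP-hard.*
2. *Otherwise every constant ratio is NP-hard.*

*Proof.* In the first case, Theorem 1(c) gives $\nu_\Gamma(b)=O(\log^2N)$ for $\Gamma=n^2\Lambda/\varepsilon^2$. Apply Theorems 4 and 2(a). In the second case, $\mathcal G$ contains all matchings or all thin spiders, and Theorem 2(b) applies. $\square$

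For example, threshold graphs and graphs of bounded independence number fall in the first case. Forests and split graphs fall in the second.

## 6 Conclusion

We have shown that the approximability of DABMP is governed by the dominant matching number, when the optimum is at least an inverse polynomial fraction of the largest pair benefit. Unless NP has randomized quasi-polynomial algorithms, the quasi-polynomial approximation threshold is either exactly $(1-1/e)^2$ or zero. This holds for every nontrivial closed class of benefit functions and every nontrivial hereditary class of benefit graphs.

In polynomial time, the best ratio for $\nu\le t$ is $\Theta(1/t)$ under the randomized Almost-ETH. Under that hypothesis, the running time in Theorem 4 cannot be made polynomial for all bounded $\nu$. It remains open which closed classes attain $(1-1/e)^2-\varepsilon$ in polynomial time, and whether every class in the first case of Theorem 6 has a constant ratio in polynomial time.
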